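# Training Overhead of Sparse MIMO Channels in Time, Frequency, and Space: A High-SNR Law for Arbitrary Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing suggests that a multi-antenna channel with at most $S$ paths per receive beam can be learned at a cost of about $S$ channel uses. This paper determines the cost when the channel is spread over $L$ delays and $K$ Doppler shifts and the rest of the packet carries Gaussian data. In the on-grid (virtual) model with at least two transmit antennas, learning every such channel with per-path SNR at most $\rho$ costs $S\min\{\log\rho,L,K,\sqrt{LK/S}\}$ channel uses, up to factors polylogarithmic in the dimension. This is proved for sufficiently underspread channels, power-of-two packet lengths, $S$ between a logarithm and $LK/\mathrm{polylog}$, and $\log\rho$ at least a constant times the squared logarithm of the dimension. In particular, when $L=K$, an estimate without an error floor costs about $\sqrt{SLK}$. The lower bound holds for all pilots, all data subspaces, and all receivers, including those that estimate channel and data jointly. Two efficient schemes attain it up to the stated factors.**

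## I. Introduction

A coherent receiver has to learn its channel, and the signal dimensions spent on this are lost to data. Bajwa, Sayeed, and Nowak [1] showed that multipath sparsity reduces the loss. For block-fading multi-antenna (MIMO) channels with at most $S$ paths per receive beam, their schemes reach near-oracle squared error with a number of pilots that is linear in $S$ up to logarithms. They deferred the channel that is selective in time, frequency, and space at once. That case has an additional difficulty: delays and Doppler shifts have no common eigenbasis, so data leak into the pilots.

Earlier work deals with this leakage in several ways. Multicarrier analyses [2], [3] rely on an approximate diagonalization and neglect the residual interference or absorb it into the noise. Random probes [4] occupy the whole packet. Guard regions [5]–[7] remove the leakage, but cost on the order of $LK$ dimensions for $L$ delays and $K$ Doppler shifts; exact decoupling conditions are studied in [8]. Chirp pilots reduce the guard under a random hierarchical sparsity model, and have been compared with other specific waveforms [9]. Finally, a receiver can process pilots and data jointly [10], [11]. A bound on the size of guard regions therefore does not by itself bound the cost of learning.

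This paper determines that cost over all receivers. Up to polylogarithmic factors it equals
$$S\min\{\log\rho,\ L,\ K,\ \sqrt{LK/S}\},$$
where $\rho$ bounds the per-path SNR. The result concerns worst-case on-grid channels, Gaussian data, and at least two transmit antennas. It needs a small spread factor, a power-of-two packet length, high SNR, and the range of $S$ given in Theorem 1.

The main contribution is the lower bound. It shows that a guarantee like that of [1], which is independent of the path gains, cannot be extended to general doubly selective channels at linear overhead. The key step is that logarithmically many random paths from two transmit beams force any receiver to behave as if it had to guard against *all* $LK$ shifts. The excess over linear overhead is a very-high-SNR effect. At SNR polynomial in the dimension, Theorem 4 gives nearly linear overhead with the interference fully accounted for.

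Section II describes the model and states the main theorem. Section III proves the lower bound. Section IV gives two training schemes that match it.

## II. Doubly Selective MIMO Channel Modeling

### A. Virtual Representation and Sparsity

A packet has $N$ samples and is modeled cyclically. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For $\lambda=(\ell,m)$, define the time-frequency shift on $\mathbb C^N$ by
$$(\Pi_\lambda y)(t)=e(mt/N)\,y(t-\ell).$$
Up to unimodular factors, $\Pi_\lambda\Pi_\mu$ equals $\Pi_{\lambda+\mu}$ and $\Pi_\lambda^H$ equals $\Pi_{-\lambda}$. For $\mu=(\ell',m')$,
$$\Pi_\lambda\Pi_\mu=\chi(\lambda,\mu)\Pi_\mu\Pi_\lambda,\qquad \chi(\lambda,\mu)=e\big((m\ell'-\ell m')/N\big).\tag{1}$$

After a carrier offset, the delays and Doppler shifts lie in $\mathcal B=\{0,\dots,L-1\}\times\{0,\dots,K-1\}$, where $LK\le N$. In the virtual representation of [1], receive beam $i\le N_R$ observes
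$$x_i=\sum_{k=1}^{N_T}\sum_{\lambda\in\mathcal B}h(i,k,\lambda)\,\Pi_\lambda(s_k+v_k)+w_i.\tag{2}$$
Here $s_k$ and $v_k$ are the pilot and the data on transmit beam $k$, and the $w_i$ are independent $\mathcal{CN}(0,I)$ vectors.

*Definition 1 (Sparse Channels):* The class $\mathcal H(S,\rho)$ consists of all $h$ with at most $S$ nonzero coefficients in each receive beam and with $|h(i,k,\lambda)|^2\le\rho$. The value $\rho=\infty$ is allowed. The total number of nonzero coefficients is denoted by $D$.

Throughout,
$$p=NN_TN_R,\qquad \Lambda=\log p,\qquad \kappa=\min\{L,K,\sqrt{LK/S}\}.$$
The orthogonal projector onto a subspace $\mathcal G$ is $P_{\mathcal G}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, which depend at most on the exponent $a$ below.

### B. Training in the Presence of Data

*Definition 2 (Training Scheme):* A scheme with energy $\mathcal E$ and overhead $M_{tr}$ consists of a pilot $s\in\mathbb C^{N_TN}$ with $\|s\|^2\le\mathcal E$, a data subspace $\mathcal D\subset\mathbb C^{N_TN}$ with $\dim\mathcal D\ge N_T(N-M_{tr})$, and an estimator $\hat h$. The data $v\sim\mathcal{CN}(0,P_{\mathcal D})$ are unknown to the receiver. The pair $(s,\mathcal D)$ may be random, independently of $h$, and is known to the receiver. The estimator is arbitrary and may be randomized.

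Thus $M_{tr}$ counts the vector channel uses withheld from data. No waveform is prescribed, and pilots may be superimposed on data. The accuracy sought has the form obtained in [1]:
$$\Pr\left\{\|\hat h-h\|^2\le C_0\,\Lambda\,\frac{N_TD}{\mathcal E}\right\}\ge\frac34\quad\text{for every }h\in\mathcal H(S,\rho),\tag{3}$$
where $C_0$ is a large absolute constant.

*Theorem 1 (Optimal Overhead):* Fix $a\ge2$. Let $N$ be a power of two, and suppose that
$$N_T\ge2,\quad LK\le cN,\quad C\Lambda\le S\le cLK/\Lambda^9,\quad 1\le\mathcal E\le p^a,\quad \log\rho\ge C\Lambda^2.$$
Then the least overhead $M_{tr}^*$ of a scheme satisfying (3) obeys
$$c\,\Lambda^{-6}\ \le\ \frac{M_{tr}^*}{S\min\{\log\rho,\kappa\}}\ \le\ C\Lambda^{9/2}.$$

The lower bound follows from Theorem 2, because the error in (3) is at most $p^2$ when $D\le S$. The upper bound follows from Theorems 3 and 4.

As an example, take $L=K=S$, $N$ of order $S^2$, and $\rho=\infty$. The overhead is then $S^{3/2}$ up to logarithms, whereas counting parameters suggests $S$ and a full guard region costs $S^2$.

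## III. Limits on Learning Sparse Doubly Selective MIMO Channels

The lower bound needs fewer assumptions than Theorem 1 and tolerates a much larger error than (3).

*Theorem 2 (Arbitrary Receivers):* Fix $a\ge2$. Suppose that $N_T\ge2$, $C\Lambda\le S\le LK\le N$, $\mathcal E\le p^a$, and $\log\rho\ge C\Lambda^2$. Suppose that a scheme achieves $\|\hat h-h\|^2\le p^a$ with probability at least $3/4$ for every $h\in\mathcal H(S,\rho)$ supported on one receive beam. Then
$$M_{tr}\ge c\,\Lambda^{-5}\,S\min\{\Lambda^{-1}\log\rho,\ \kappa\}.$$

Lemmas 1 and 2 show that a linear front end protected against all shifts by a small guard space cannot resolve a compact cluster of paths. Lemma 3 then allows an arbitrary receiver to be reduced to such a front end.

### A. An Uncertainty Inequality

The first lemma is a quantitative analogue of Bernstein's inequality for the Weyl algebra. Its dimension count is adapted from Joseph's proof of that inequality; see [12].

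*Lemma 1:* Let $n\le N$, and let $\mathcal W\subset\mathbb C^N$ have dimension less than $n$. Then every $y\in\mathbb C^N$ satisfies
$$\|y\|\le 2n^2N^{2(n-1)}\max_{\lambda\in\{0,\dots,2n-1\}^2}\operatorname{dist}(\Pi_\lambda y,\mathcal W).$$

*Proof:* Call the maximum $\eta$, and let $\mathcal A=\{0,\dots,n-1\}^2$. The $n^2$ operators $P_{\mathcal W}\Pi_\lambda P_{\mathcal W}$, $\lambda\in\mathcal A$, are linearly dependent. Hence there is $F=\sum_{\lambda\in\mathcal A}f_\lambda\Pi_\lambda$ with $P_{\mathcal W}FP_{\mathcal W}=0$ and $f_{\lambda_0}=1=\max|f_\lambda|$. For $\mu\in\mathcal A$, (1) gives
$$G(\mu):=\langle\Pi_\mu\Pi_{\lambda_0}y,\,F\Pi_\mu y\rangle=\sum_{\lambda\in\mathcal A}\chi(\lambda,\mu)f_\lambda\langle\Pi_{\lambda_0}y,\Pi_\lambda y\rangle.$$
Both $\Pi_\mu\Pi_{\lambda_0}y$ and $\Pi_\mu y$ lie within $\eta$ of $\mathcal W$, and $\|F\|\le n^2$. Therefore $|G(\mu)|\le2n^2\eta\|y\|$.

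The matrix $[\chi(\lambda,\mu)]$ is a tensor product of two Vandermonde matrices whose nodes are distinct $N$th roots of unity. These nodes are at least $4/N$ apart, so the coefficients of each Lagrange polynomial have $\ell_1$-norm at most $N^{n-1}$. Isolating the term $\lambda_0$ gives $\|y\|^2\le N^{2(n-1)}\max_\mu|G(\mu)|$. ∎

### B. Resolution of a Guarded Front End

*Lemma 2:* Let $r,b$ be positive integers with $b\ge\max\{3r,100\}$ and $\min\{L,K\}\ge400b$. Let $R$ be Hermitian with $\|R\|\le1$, and let $\mathcal G$ be a subspace such that
$$\operatorname{dist}(\Pi_\lambda Rx,\mathcal G)\le e^{-b}\|x\|\quad\text{for all }x\text{ and all }\lambda\in\mathcal B.$$
Then for each $u\in\mathbb C^N$ there is a subspace $\mathcal V$ with $\dim\mathcal V\le Cr^2b^{-1}\log N\cdot\dim\mathcal G$ such that
$$\operatorname{dist}(R\Pi_\mu u,\mathcal V)\le9\cdot4^{-r}\|u\|\tag{4}$$
for all $\mu$ in $\mathcal B_b=\{(\ell,m)\in\mathcal B:\ell\le L/(400b),\ m\le K/(400b)\}$.

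*Proof:* *Step 1: Time-frequency cells.* Place sample $t$ at the point $t/N$ of a time circle, and tone $f$ at the point $f/N$ of a frequency circle. Divide these circles into $Q_t=\lfloor K/(2b)\rfloor$ and $Q_f=\lfloor L/(2b)\rfloor$ equal arcs. A *cell* is a product of two arcs. An *enlarged arc* includes three neighbors on each side. Since $LK\le N$, a shift in $\mathcal B$ moves each coordinate by at most one arc length.

Let $\varphi_Q(\theta)$ be $\big(Q^{-1}\sum_{j=0}^{Q-1}e(j\theta)\big)^b$, rescaled to unit $L^2$-norm. Before rescaling, its modulus is at most $(2Q|\theta|)^{-b}$ for $|\theta|\le1/2$. Its squared norm is at least $1/(bQ)$, because it has at most $bQ$ coefficients and they sum to one. It follows that
$$\int_{2/Q\le|\theta|\le1/2}|\varphi_Q|^2\le4^{1-2b}\le4e^{-2b}.\tag{5}$$

For $z\in[0,1)^2$, let $\Phi_z$ first multiply tone $f$ by $\varphi_{Q_f}(z_2-f/N)$ and then multiply sample $t$ by $\varphi_{Q_t}(t/N-z_1)$. Thus
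$$\Phi_z=\sum_{0\le\ell<L/2,\ 0\le m<K/2}c_{\ell,m}\,e(\ell z_2-mz_1)\,\Pi_{(\ell,m)},\qquad\sum|c_{\ell,m}|^2=1.$$
Write $\|y_z\|_{L^2}^2=\int\|y_z\|^2dz$. For any fixed matrix $X$, Parseval's identity gives
$$\|X\Phi_zy\|_{L^2}^2=\sum_\mu|c_\mu|^2\|X\Pi_\mu y\|^2.\tag{6}$$
In particular, $\int\Phi_z^H\Phi_z\,dz=I$.

Let $E_z$ be a multiplier in time that depends only on the arc containing $z_1$. Suppose its modulus is at most $\alpha$ on the enlarged arc and at most $\alpha'$ everywhere. Then, for $0\le\ell\le L/2$ and $0\le m\le K/2$,
$$\|E_z\Pi_{(\ell,m)}\Phi_zy\|_{L^2},\ \ \|\Phi_zE_zy\|_{L^2}\ \le\ (\alpha+2\alpha'e^{-b})\|y\|.\tag{7}$$
To see this, apply Parseval's identity in $z_2$. In each resulting term, $E_z$ multiplies a copy of $\varphi_{Q_t}(t/N-z_1)$ displaced by at most one arc length. Integrate over $z_1$ for each $t$ and use (5). The same argument with $z_1$ and $z_2$ exchanged proves (7) for multipliers in frequency.

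*Step 2: $R$ sees few cells.* Put $n=\lceil b/(8\log N)\rceil\le b$. For a cell $\gamma$, let $P^t_\gamma$ and $P^f_\gamma$ project onto the samples and tones in its enlarged arcs, and set $X_\gamma=P_{\mathcal G}P^t_\gamma P^f_\gamma$. Since $\sum_\gamma P^t_\gamma P^f_\gamma P^t_\gamma\preceq49I$, we have $\sum_\gamma\|X_\gamma\|_F^2\le49\dim\mathcal G$. The set $\Omega$ of cells with $\|X_\gamma\|_F^2\ge n/4$ therefore has at most $196\dim\mathcal G/n$ members.

For $\gamma\notin\Omega$, write $X_\gamma=X'+X''$ with $\operatorname{rank}X'<n$ and $\|X''\|\le1/2$. Let $\mathcal W_\gamma$ be the range of $(I-X'')^{-1}X'$. The identity $y=(I-X'')^{-1}\big(X'y+(I-X_\gamma)y\big)$ gives
$$\operatorname{dist}(y,\mathcal W_\gamma)\le2\big(\|(I-P_{\mathcal G})y\|+\|(I-P^t_\gamma)y\|+\|(I-P^f_\gamma)y\|\big).$$

Take $y=\Pi_\lambda\Phi_zRx$, where $\|x\|=1$, $\lambda\in\{0,\dots,2n-1\}^2$, and $\gamma$ is the cell containing $z$. By (6) and (7), the three terms have $L^2$-norms at most $e^{-b}$, $2e^{-b}$, and $2e^{-b}$. Now apply Lemma 1 to $\Phi_zRx$, and bound the squared maximum by the sum of its $4n^2$ squared terms. This gives
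$$\|1_{\{z\notin\Omega\}}\Phi_zRx\|_{L^2}\le2n^2e^{b/4}\cdot2n\cdot10e^{-b}\le e^{-b/2}\le4^{-r}.\tag{8}$$

*Step 3: Each cell contributes $r^2$ dimensions.* Let $\ell_0=\lfloor L/(400b)\rfloor$ and $m_0=\lfloor K/(400b)\rfloor$, and fix $\mu=(\ell,m)\in\mathcal B_b$. Let $\theta$ be the offset from the center of a time arc, and put $Y=e(m_0\theta)-1$. On the enlarged arc, $|Y|\le1/8$ and $e(m\theta)=(1+Y)^{m/m_0}$.

The coefficients of this binomial series have modulus at most one. Its first $r$ terms thus approximate $e(m\theta)$ with error at most $2\cdot8^{-r}$ on the enlarged arc and at most $2^r$ everywhere. They form a combination of $e(jm_0\theta)$, $0\le j<r$, whose coefficients have $\ell_1$-norm at most $2^r$.

Use this approximation and (7) to replace the modulation in $\Phi_z\Pi_\mu u$. Next commute the delay to the left by (1), and replace it in the same way. We obtain a family $y_z$ which, on each cell, is a fixed linear combination of the vectors $\Phi_z\Pi_{(j'\ell_0,jm_0)}u$ with $0\le j,j'<r$. It satisfies
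$$\|\Phi_z\Pi_\mu u-y_z\|_{L^2}\le(1+2^r)(2\cdot8^{-r}+2^{r+1}e^{-b})\|u\|\le8\cdot4^{-r}\|u\|.$$

Let $\mathcal V$ be spanned by the $r^2|\Omega|$ vectors
$$R\int_\gamma\Phi_z^H\Phi_z\Pi_{(j'\ell_0,jm_0)}u\,dz,\qquad\gamma\in\Omega,\quad0\le j,j'<r.$$
In the identity $R\Pi_\mu u=R\int\Phi_z^H\Phi_z\Pi_\mu u\,dz$, the part outside $\Omega$ has norm at most $4^{-r}\|u\|$, by (8) and Cauchy–Schwarz. The remaining part is within $8\cdot4^{-r}\|u\|$ of $\mathcal V$. ∎

### C. From a Few Paths to All Paths

A receiver needs to avoid only the data arriving over the paths actually present, whereas Lemma 2 assumes protection against every shift. The next lemma closes this gap. It uses the log-determinant mean of positive matrices [13] to change coordinates, in the spirit of Forster's transform [14].

We also use the matrix Chernoff bound [15]. If $Y_1,\dots,Y_n$ are independent $N\times N$ matrices with $0\preceq Y_j\preceq I$ and mean $I/2$, then their average dominates $I/4$ except with probability at most $Ne^{-n/16}$.

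*Lemma 3:* Let $J=\lceil\log(200N)/\log(12/11)\rceil$ and $0<\tau\le1$. Let $\lambda_1,\dots,\lambda_J$ be independent and uniform on $\mathcal B$. For each $j$, let $\mathcal I_j$ be a subspace of dimension at most $g$ that is determined by $\lambda_1,\dots,\lambda_{j-1}$. With probability at least $0.99$ there is a subspace $\mathcal G$ with $\dim\mathcal G\le Cg\log^2N$ such that, for all $\|y\|\le1$,
$$\max_{j\le J}\operatorname{dist}(\Pi_{\lambda_j}y,\mathcal I_j)\le\tau\quad\Longrightarrow\quad\max_{\lambda\in\mathcal B}\operatorname{dist}(\Pi_\lambda y,\mathcal G)\le N^{C_1}\tau.$$
Here $C_1$ is an absolute constant.

*Proof:* Define
$$B_j(\lambda)=\Pi_\lambda^H\big(P_{\mathcal I_j}+\tau^2(I-P_{\mathcal I_j})\big)\Pi_\lambda.$$
Set $\Xi_0=0$, and let $\Xi_j\succ0$ minimize
$$\mathbb E_\lambda\log\det\big(B_j(\lambda)+\Xi_{j-1}+\Xi\big)-\tfrac12\log\det\Xi,$$
where $\lambda$ is uniform on $\mathcal B$. A minimizer exists because $B_j\succeq\tau^2I$ makes the objective diverge when an eigenvalue of $\Xi$ tends to $0$ or $\infty$. The matrix $\Xi_j$ is determined by $\lambda_1,\dots,\lambda_{j-1}$, and stationarity gives
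$$\mathbb E_\lambda\big(B_j(\lambda)+\Xi_{j-1}+\Xi_j\big)^{-1}=\tfrac12\Xi_j^{-1}.$$
The left side is at most $(\Xi_{j-1}+\Xi_j)^{-1}$, so $\Xi_j\succeq\Xi_{j-1}$.

Put $Y_j(\lambda)=\Xi_j^{1/2}\big(B_j(\lambda)+\Xi_{j-1}+\Xi_j\big)^{-1}\Xi_j^{1/2}$. Then $0\preceq Y_j\preceq I$, $\mathbb E_\lambda Y_j=I/2$, and
$$Y_j\preceq\Xi_j^{1/2}B_j^{-1}\Xi_j^{1/2},\qquad I-Y_j\preceq\Xi_j^{-1/2}(B_j+\Xi_{j-1})\Xi_j^{-1/2}.\tag{9}$$

*Step 1: The sampled constraints confine $y$ to an ellipsoid.* Let $W_0=0$ and $W_j=2W_{j-1}+B_j(\lambda_j)^{-1}$. Consider the potential
$$\psi_j=\operatorname{tr}\big(I+\Xi_j^{1/2}W_j\Xi_j^{1/2}\big)^{-1},\qquad\psi_0=N.$$
Let $d_1,\dots,d_N$ be the eigenvalues of $\widehat W=\Xi_j^{1/2}W_{j-1}\Xi_j^{1/2}$. They are also the eigenvalues of $W_{j-1}^{1/2}\Xi_jW_{j-1}^{1/2}$, so $\Xi_j\succeq\Xi_{j-1}$ implies $\sum_n(1+d_n)^{-1}\le\psi_{j-1}$.

Set $G=(I+2\widehat W)^{-1}$. By (9) and the inequality $(I+X)^{-1}\preceq I-X/2$ for $0\preceq X\preceq I$,
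$$\psi_j\le\operatorname{tr}\big(G^{-1}+Y_j(\lambda_j)\big)^{-1}\le\operatorname{tr}\big(G-\tfrac12GY_j(\lambda_j)G\big).$$
Given the past, the right side has mean $\operatorname{tr}(G-G^2/4)$. Treating $d\le1$ and $d\ge1$ separately shows that
$$\frac1{1+2d}-\frac1{4(1+2d)^2}\le\frac{11}{12}\cdot\frac1{1+d}.$$
Hence $\mathbb E\psi_J\le N(11/12)^J\le1/200$.

With probability at least $0.99$ we therefore have $\psi_J\le1/2$, which implies $\Xi_J^{-1}\preceq W_J$. A vector $y$ satisfying the sampled constraints has $y^HB_j(\lambda_j)^{-1}y\le2$ for each $j$. Thus $y^HW_Jy\le2^{J+1}$, and
$$yy^H\preceq2^{J+1}\Xi_J.\tag{10}$$

*Step 2: All shifts of the ellipsoid lie near one small subspace.* Let $\oplus$ denote addition modulo $(L,K)$ on $\mathcal B$, and put $J'=\lceil16\log(2N^2)\rceil$. For independent uniform $\mu_{j,1},\dots,\mu_{j,J'}$ and fixed $\lambda$, the points $\lambda\oplus\mu_{j,n}$ are independent and uniform. Apply the Chernoff bound to $I-Y_j$ and take a union bound over $\lambda$. By (9), some choice of the $\mu_{j,n}$ satisfies
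$$\Xi_j\preceq4\Xi_{j-1}+\frac4{J'}\sum_{n=1}^{J'}B_j(\lambda\oplus\mu_{j,n})\quad\text{for every }\lambda\in\mathcal B.\tag{11}$$

For fixed $j$ and $n$, the difference $\lambda-(\lambda\oplus\mu_{j,n})$ takes at most four values. Let $\mathcal G$ be the sum of the spaces $\Pi_{\lambda-(\lambda\oplus\mu_{j,n})}\mathcal I_j$ over all $j,n,\lambda$. Then $\dim\mathcal G\le4JJ'g$.

With $P=I-P_{\mathcal G}$, this definition gives
$$P\Pi_\lambda B_j(\lambda\oplus\mu_{j,n})\Pi_\lambda^HP\preceq\tau^2I.$$
Iterating (11) yields $P\Pi_\lambda\Xi_J\Pi_\lambda^HP\preceq4^{J+1}\tau^2I$. Together with (10), this shows that $\|P\Pi_\lambda y\|^2\le8^{J+1}\tau^2\le N^{2C_1}\tau^2$. ∎

### D. The Lower Bound

*Proof of Theorem 2:* The classes $\mathcal H(S,\rho)$ are nested, so we may take $\rho$ finite. Set
$$S'=\lfloor S/2\rfloor,\qquad\sigma^2=200p^a,\qquad\beta=\frac1{100\sigma\sqrt{SN}},\qquad\alpha=\frac{\sqrt\rho}{2}.$$
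Choose an integer $r$ with $34\le r\le C\Lambda$ and
$$81\cdot16^{-r}\cdot S\sigma^2\cdot100(\mathcal E+N)\le1.\tag{12}$$
Put $b_0=\lfloor c\log\rho/\Lambda\rfloor$ and $\tau=e^{-b_0}/(4N^{C_1})$. Since $J\le C\Lambda$ and $\log\rho\ge C\Lambda^2$, the constants can be chosen so that
$$b_0\ge3r,\qquad\frac{\sqrt2}{\alpha\beta}\le\rho^{-1/4}\le\tau^{J+1}.\tag{13}$$

If $\kappa\ge1200r$, let $b=\min\{b_0,\lfloor\kappa/400\rfloor\}$ and fix a set $\mathcal C\subset\mathcal B_b$ of size $S'$. This is possible because $|\mathcal B_b|\ge LK/\kappa^2\ge S$. If $\kappa<1200r$, let $\mathcal C$ be any subset of $\mathcal B$ of size $S'$.

*Step 1: A random channel.* Choose uniformly one of $\lfloor N_T/2\rfloor$ disjoint pairs of transmit beams, and label its beams $1$ and $2$. Draw $\lambda_1,\dots,\lambda_J$ as in Lemma 3, and put
$$T_j=\sum_{n=1}^{j}\tau^n\Pi_{\lambda_n},\qquad\Pi_*=\Pi_{(L-1,K-1)}.$$
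The first receive beam sees the channel $H_0+H_\xi$, where
$$H_0u=\alpha\,(u_1+T_J^H\Pi_*u_2),\qquad H_\xi u=\sum_{\mu\in\mathcal C}\xi_\mu\Pi_\mu u_1,\qquad\xi\sim\mathcal{CN}(0,\sigma^2I).$$
The other receive beams see no paths.

All shifts in this channel lie in $\mathcal B$, and there are at most $1+J+S'\le S$ paths. The channel is independent of the scheme and belongs to $\mathcal H(S,\rho)$ with probability at least $0.99$. A receiver that is told $H_0$ can therefore estimate $\xi$ with squared error at most $p^a$, with probability at least $0.74$.

*Step 2: Reduction to a linear Gaussian model.* Write $v=\sqrt{1-\beta^2}\,v'+\beta v''$, where $v'$ and $v''$ are independent copies of $v$. Reveal the pair, the $\lambda_j$, and $u=s+\sqrt{1-\beta^2}\,v'$ to the receiver. It can then form
$$x_1-H_0u=H_\xi u+\beta H_0v''+\beta H_\xi v''+w_1.$$
We have $\mathbb E\|\beta H_\xi v''\|^2\le\beta^2\sigma^2SN=10^{-4}$. By Pinsker's inequality, applied to the resulting shift of $w_1$, deleting this term changes the joint law by at most $0.01$ in total variation.

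After the deletion, whiten the observation with
$$R=(I+\beta^2H_0P_{\mathcal D}H_0^H)^{-1/2}.$$
The result is $A\xi+w$, where $w\sim\mathcal{CN}(0,I)$ and $A$ has columns $R\Pi_\mu u_1$, $\mu\in\mathcal C$. In this model $\xi$ is still estimated with squared error at most $p^a$, with probability at least $0.73$.

*Step 3: The whitening filter is guarded.* Let $Z$ be the $2N\times2N$ block of $I-P_{\mathcal D}$ that belongs to the chosen pair. Its mean trace is at most $3M_{tr}$, so $\operatorname{tr}Z\le300M_{tr}$ with probability at least $0.99$. Assume that this holds.

Let $\Gamma$ be spanned by the eigenvectors of $Z$ with eigenvalue at least $1/2$. Let $\Gamma_1,\Gamma_2\subset\mathbb C^N$ be its two coordinate projections, and set $\mathcal G_0=\Gamma_1+\Pi_*\Gamma_2$. Then $\dim\mathcal G_0\le1200M_{tr}$, and $\mathcal G_0$ does not depend on the $\lambda_j$.

Take $y=Rx$ with $\|x\|\le1$. The definition of $R$ gives $\|y\|\le1$ and $\|P_{\mathcal D}H_0^Hy\|\le1/\beta$. Hence $(y,\Pi_*^HT_Jy)$ lies within $\sqrt2/(\alpha\beta)$ of $\Gamma$. By (13),
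$$\operatorname{dist}(y,\mathcal G_0)\le\tau^{J+1},\qquad\operatorname{dist}(T_Jy,\mathcal G_0)\le\tau^{J+1}.\tag{14}$$

Put $\mathcal I_j=\mathcal G_0+T_{j-1}\mathcal G_0$. Given $\mathcal G_0$, this space depends only on $\lambda_1,\dots,\lambda_{j-1}$. Now
$$\tau^j\Pi_{\lambda_j}y=T_Jy-T_{j-1}y-\sum_{n>j}\tau^n\Pi_{\lambda_n}y,$$
and $\|T_{j-1}\|\le1$. With (14), this gives $\operatorname{dist}(\Pi_{\lambda_j}y,\mathcal I_j)\le4\tau$ for every $j$.

Apply Lemma 3 with $4\tau$ in place of $\tau$. Except with probability $0.01$, it supplies a subspace $\mathcal G$ with $\dim\mathcal G\le C\Lambda^2M_{tr}$ and
$$\operatorname{dist}(\Pi_\lambda Rx,\mathcal G)\le e^{-b_0}\|x\|\quad\text{for all }x\text{ and all }\lambda\in\mathcal B.$$

*Step 4: The cluster cannot be resolved.* If $\kappa\ge1200r$, Lemma 2 shows that the columns of $A$ satisfy (4), with $u_1$ in place of $u$, for a subspace of dimension at most $d=C\Lambda^5M_{tr}/b$. If $\kappa<1200r$, (14) gives the same conclusion with $\mathcal V=\mathcal G_0$ and $d=1200M_{tr}$. In addition, $\|u_1\|^2\le100(\mathcal E+N)$ with probability at least $0.99$.

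Suppose that $d<S'$. On the three events just described, $P_{\mathcal V}A$ has a unit null vector. By (4) and (12), $A$ then has a singular value at most $1/\sigma$. The posterior of $\xi$ is Gaussian with covariance $(\sigma^{-2}I+A^HA)^{-1}$, so its variance in some direction is at least $\sigma^2/2=100p^a$. Every ball of squared radius $p^a$ therefore has posterior probability at most $0.01$.

The overall success probability is then at most $0.04$, which contradicts Step 2. Hence $d\ge S'$. This gives $M_{tr}\ge cSb/\Lambda^5$ in the first case, and $M_{tr}\ge cS\ge c'S\kappa/\Lambda$ in the second. ∎

*Remark 1:* The proof uses space in an essential way, by letting two data streams overlap at one receive beam. Theorem 2 makes no claim for $N_T=1$, for finite data alphabets, or for channel classes that exclude such overlap. The hard channel also contains a compact cluster, so the theorem is consistent with smaller overheads under random sparsity models such as that of [9].

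## IV. Learning Sparse Doubly Selective MIMO Channels

Throughout this section, $N$ is a power of two, $LK\le cN$, and $1\le S\le cLK/\Lambda^9$. Let $L'\in[2L,4L)$ and $K'\in[2K,4K)$ be powers of two. Both divide $N$, and $L'K'\le N/16$.

### A. Tools from Compressed Sensing

The restricted isometry constant $\delta_n$ of a matrix $A$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $n$-sparse $x$.

A *$q$-sample* of a set of size $Q\ge q$ keeps each element independently with probability $q/Q$. If more than $2q$ elements are kept, the sample is replaced by the empty set.

*Lemma 4:* Let $a_1,\dots,a_Q\in\mathbb C^P$, with $Q\le P\le p$, be independent row vectors with unimodular entries and $Q^{-1}\sum_j\mathbb Ea_j^Ha_j=I$. Let $q=\lceil Cn\Lambda^4\rceil\le Q$, and let $A$ consist of a $q$-sample of these rows, divided by $\sqrt q$. Then $\mathbb EA^HA\preceq I$, and $\delta_{3n}\le0.01$ with probability at least $0.99$.

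*Proof:* The first claim is immediate. For the second, we use the main estimate of Rudelson and Vershynin [16]. For at most $P$ fixed rows with entries bounded by one, and independent signs $\epsilon_j$, it gives
$$\mathbb E\max_{|I|\le3n}\Big\|\sum_j\epsilon_ja_{j,I}^Ha_{j,I}\Big\|\le C\sqrt n\log^2(2P)\max_{|I|\le3n}\Big\|\sum_ja_{j,I}^Ha_{j,I}\Big\|^{1/2}.$$
For the sample before any replacement, symmetrization yields
$$\mathbb E\delta_{3n}\le C(n\Lambda^4/q)^{1/2}(1+\mathbb E\delta_{3n})^{1/2}.$$
Now apply Markov's inequality. When $\delta_{3n}\le0.01$, at most $1.01q$ rows were kept, so no replacement occurs. ∎

Reconstruction uses a variant of iterative hard thresholding [17], denoted by $\mathrm{HT}(A,y,n)$, with a parameter $\vartheta>0$. Start from $x^0=0$. To obtain $x^{j+1}$, form $z=x^j+A^H(y-Ax^j)$ and keep those of its $n$ largest entries that exceed $\sqrt2\vartheta$ in modulus. Stop after $\lceil\log_2(2+\|y\|/\vartheta)\rceil$ steps.

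*Lemma 5:* Suppose that $\delta_{3n}\le1/8$ and $y=Ax+f+w$, where $\|x\|_0=d\le n$ and $\|A^Hw\|_\infty\le\vartheta$. Then
$$\|\mathrm{HT}(A,y,n)-x\|\le C(\|f\|+\vartheta\sqrt d).$$

*Proof:* The iterate $x^{j+1}$ minimizes $\|u-z\|^2+2\vartheta^2\|u\|_0$ over $n$-sparse $u$. Write $\epsilon_j=\|x^j-x\|$ and $d'=\|x^{j+1}\|_0$. Comparison with $u=x$ gives
$$\epsilon_{j+1}^2\le2\epsilon_{j+1}\big(\epsilon_j/8+1.1\|f\|+\vartheta\sqrt{d+d'}\big)+2\vartheta^2(d-d').$$
Since $2\epsilon_{j+1}\vartheta\sqrt{d+d'}\le\epsilon_{j+1}^2/2+2\vartheta^2(d+d')$, we obtain
$$\epsilon_{j+1}\le\epsilon_j/2+5\|f\|+3\vartheta\sqrt d.$$
If $d=0$, then $\epsilon_0=0$. Otherwise $\|Ax\|^2=\langle Ax,y-f-w\rangle$ gives $\epsilon_0\le2(\|y\|+\|f\|+\vartheta\sqrt d)$, and the stated number of steps suffices. ∎

We take $\vartheta=C\sqrt{\Lambda N_T/\mathcal E}$. In both schemes below, the noise is Gaussian with covariance at most $(16N_T/\mathcal E)I$, and the columns of the sensing matrices have bounded norm. At most $2p$ correlations between a column and a noise vector occur. Hence $\|A^Hw\|_\infty\le\vartheta$ holds in all calls simultaneously with probability at least $0.99$.

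### B. Estimation Scheme I: Tones and Impulses

The first scheme, TI, excludes the data exactly. Tones recover the Doppler bins that contain few paths, and impulses recover the few bins that remain. Recovering a sparse matrix from both sides is an established idea; see [18]–[20].

By the symmetry between time and frequency, assume that $L\ge K$. Set
$$\nu=\lceil C\Lambda\rceil,\qquad n_1=\min\big\{S,\lceil\sqrt{\nu SL/K}\,\rceil\big\},\qquad n_2=2\nu\lfloor S/(n_1+1)\rfloor,$$
and $q_j=\lceil Cn_j\Lambda^4\rceil$. The bound on $S$ ensures that $q_1\le L'$ and $q_2\le K'$. If $n_2=0$, omit the impulses and the second pass below.

<u>TI Training</u>: Let $\mathcal F$ be a $q_1$-sample of the multiples of $N/L'$ modulo $N$. Let $\mathcal T$ be a $q_2$-sample of the multiples of $N/K'$. Denote unit tones by $\phi_f$ and unit impulses by $\mathbf 1_t$. With independent random signs $\zeta,\zeta'$ and independent uniform shifts $\mu_k\in\mathcal B$, transmit
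$$s_k=\sqrt{\frac{\mathcal E}{8N_T}}\ \Pi_{\mu_k}\Big(q_1^{-1/2}\sum_{f\in\mathcal F}\zeta_{f,k}\phi_f+q_2^{-1/2}\sum_{t\in\mathcal T}\zeta'_{t,k}\mathbf 1_t\Big).$$
Then $\|s\|^2\le\mathcal E$. Let $\mathcal G$ be spanned by the $\phi_{f+m}$ with $f\in\mathcal F$, $|m|<K'$, and the $\mathbf 1_{t+\ell}$ with $t\in\mathcal T$, $|\ell|<L'$. Take $\mathcal D=\mathbb C^{N_T}\otimes\mathcal G^\perp$.

<u>TI Reconstruction</u>: Absorb the shifts $\mu_k$ and their known phases into $h$. This gives an equivalent array $\tilde h(i,k,\ell,m)$ with $0\le\ell<L'$ and $0\le m<K'$. Compute the least-squares coefficients of $x_i$ in the system
$$\{\phi_{f+m}:f\in\mathcal F,\ 0\le m<K'\}\cup\{\mathbf 1_{t+\ell}:t\in\mathcal T,\ 0\le\ell<L'\}.\tag{15}$$
Add independent Gaussian noise to make the noise covariance exactly $2I$, and divide by $\sqrt{\mathcal E/(8N_T)}$. The result is
$$y^{(1)}_{i,m}=A_1\tilde h(i,\cdot,\cdot,m)+w^{(1)}_{i,m},\qquad y^{(2)}_{i,\ell}=A_2\Theta_\ell\tilde h(i,\cdot,\ell,\cdot)+w^{(2)}_{i,\ell},\tag{16}$$
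where
$$A_1=q_1^{-1/2}[\zeta_{f,k}e(-\ell f/N)],\qquad A_2=q_2^{-1/2}[\zeta'_{t,k}e(mt/N)],\qquad\Theta_\ell=\operatorname{diag}\big(e(m\ell/N)\big).$$

In the first pass, apply $\mathrm{HT}(A_1,y^{(1)}_{i,m},n_1)$ for every $(i,m)$. At each $(i,\ell,m)$, retain only the $\nu$ largest entries over $k$. In the second pass, subtract the contribution of this estimate from each $y^{(2)}_{i,\ell}$, apply HT with matrix $A_2\Theta_\ell$ and sparsity $n_2$, and add the result to the estimate.

*Theorem 3 (TI Overhead):* Under the assumptions of this section, TI satisfies (3) with $\rho=\infty$ and has $M_{tr}\le C\Lambda^{9/2}S\kappa$.

*Proof:* We have $\dim\mathcal G\le C\Lambda^4(Kn_1+Ln_2)$, with $Kn_1\le2\sqrt\nu S\kappa$ and $Ln_2\le2Kn_1$. This proves the bound on $M_{tr}$.

Each $\Pi_\lambda^H$, $\lambda\in\mathcal B$, maps the vectors (15) into $\mathcal G$, so the data do not enter (16). To bound the noise, consider the cross-Gram matrix of impulses and tones on the full grids of $t$ and $f$. Its entries are
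$$N^{-1/2}\,e(tf/N)\,e(tm/N)\,e(\ell f/N)\,e(\ell m/N).$$
Without the last factor, this matrix consists of a Fourier transform from $m$ to $t$, a unimodular multiplier, and a Fourier transform from $f$ to $\ell$. Its norm is then $\sqrt{L'K'/N}\le1/4$. Expanding the last factor in its power series shows that the true norm is at most $e^{2\pi/16}/4<1/2$.

The Gram matrix of (15) thus dominates $I/2$. The least-squares noise has covariance at most $2I$, and the prescribed addition of noise is possible. After it, the noise is independent of the pilots.

For fixed $(i,\ell,m)$, the number of $k$ with $\tilde h(i,k,\ell,m)\ne0$ is a sum of independent indicators with total mean at most $S/(LK)\le1$. It exceeds $\nu$ with probability at most $1/\nu!$. With probability at least $0.99$, all these counts are therefore at most $\nu$. Assume this event, the conclusions of Lemma 4 for $A_1$ and $A_2$, and the noise bound.

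Call a slice $(i,m)$ *light* if it has at most $n_1$ nonzero coefficients, and *heavy* otherwise. Let $g$ be the first-pass error on the light slices. Retaining the $\nu$ largest entries is a nearest-point projection onto a set that contains the true slice, so it at most doubles the error. Lemma 5 gives $\|g\|^2\le C\vartheta^2D$.

Each receive beam has at most $\lfloor S/(n_1+1)\rfloor$ heavy slices. The first-pass error on them has at most $2\nu$ nonzero entries at each $(i,\ell,m)$. It therefore has at most $n_2$ for each $(i,\ell)$. It also has at most $2D$ in total, because the estimate of a heavy slice is sparser than the slice itself.

Apply Lemma 5 to the second pass with $f=A_2\Theta_\ell g_{i,\ell}$. Summing over $(i,\ell)$ gives
$$\|\hat h-h\|^2\le C\Big(\vartheta^2D+\|g\|^2+\sum_{i,\ell}\|A_2\Theta_\ell g_{i,\ell}\|^2\Big).$$
The array $g$ is independent of $A_2$, and $\mathbb EA_2^HA_2\preceq I$. The last sum is thus at most $100\|g\|^2$ with probability at least $0.99$. The failure probabilities add up to at most $0.05$. ∎

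### C. Estimation Scheme II: Gaussian Pulses

At finite SNR it is enough to push the interference below the noise. The second scheme, GP, does this with Gaussian pulses, whose small shifts are well approximated by polynomial multiples of the pulse.

<u>GP Training</u>: Let $\omega^2=NL/K$ and $\gamma(t)=(\sqrt2/\omega)^{1/2}\exp(-\pi t^2/\omega^2)$. Let $g_j\in\mathbb C^N$ be the $N$-periodization of $t^j\gamma(t)$, $t\in\mathbb Z$. Put $q=\lceil CS\Lambda^4\rceil$, and let $\mathcal Z$ be a $q$-sample of the grid $(N/K')\mathbb Z\times(N/L')\mathbb Z$ modulo $N$. With independent random signs $\zeta_{z,k}$, transmit
$$s_k=\sqrt{\frac{\mathcal E}{3N_Tq}}\ \sum_{z\in\mathcal Z}\zeta_{z,k}\Pi_zg_0.$$
Let $n=\lceil C(\log\rho+\Lambda)\rceil$, and let $\mathcal G$ be spanned by the $\Pi_zg_j$ with $z\in\mathcal Z$ and $0\le j<n$. Take $\mathcal D=\mathbb C^{N_T}\otimes\mathcal G^\perp$.

<u>GP Reconstruction</u>: Form
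$$y_i=\sqrt{3N_T/\mathcal E}\,\big(\langle\Pi_zg_0,x_i\rangle\big)_{z\in\mathcal Z}=Ah(i,\cdot,\cdot)+f_i+w'_i,$$
where $A$ is known and $f_i$ is the contribution of the data. Output $\mathrm{HT}(A,y_i,S)$ for each $i$.

*Theorem 4 (GP Overhead):* Under the assumptions of this section, and for $1\le\rho<\infty$, GP satisfies (3) and has $M_{tr}\le C\Lambda^4S(\log\rho+\Lambda)$.

*Proof:* The overhead is at most $2qn$. Let $\Delta=LK/N$, and measure shifts by $|(\ell,m)|^2=\ell^2/\omega^2+\omega^2m^2/N^2$. In this metric the points of $\mathcal B$ have length at most $\sqrt{2\Delta}$, and the grid has spacing at least $1/(4\sqrt\Delta)$.

By Poisson summation, $\langle g_0,\Pi_\mu g_0\rangle$ is a sum over $\mu'\in\mu+N\mathbb Z^2$ of terms of modulus $\exp(-\pi|\mu'|^2/2)$. For a grid point $z$, put $a_z(\lambda)=\langle g_0,\Pi_z\Pi_\lambda g_0\rangle$. For small enough $\Delta$,
$$\max_{\lambda\in\mathcal B}\big||a_0(\lambda)|-1\big|\le0.01,\qquad\sum_{z\ne0}\max_{\lambda\in\mathcal B}|a_z(\lambda)|\le0.01.\tag{17}$$
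In particular, the Gram matrix of the pulses has norm at most $1.02$. This gives $\|s\|^2\le\mathcal E$ and the required bound on the noise covariance.

Let $A_0=q^{-1/2}[\zeta_{z,k}\chi(\lambda,z)]$, with rows indexed by $z\in\mathcal Z$. Lemma 4, applied with $\lambda$ ranging over the $L'\times K'$ box, shows that $A_0$ has $\delta_{3S}\le0.01$ with probability at least $0.99$. Group the pairs of pulses by their offset $z$. By (1),
$$A=\sum_zU_zA_0\operatorname{diag}(a_z),$$
where $U_0=I$ and each $U_z$ is a partial permutation matrix with unimodular nonzero entries. By (17), $A$ has $\delta_{3S}\le1/8$.

It remains to bound $f_i$. For $\lambda\in\mathcal B$, the vector $\Pi_\lambda^Hg_0$ is a scalar of modulus at most one times the periodization of $\exp(\eta t/\omega)\gamma(t)$, where $|\eta|\le2\pi|\lambda|\le1$. Truncating the exponential series after $n$ terms leaves a remainder of modulus at most $2^{-n}\exp(2|t|/\omega)\gamma(t)$. Summing over $t$ and using (1), we obtain
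$$\operatorname{dist}(\Pi_\lambda^H\Pi_zg_0,\mathcal G)\le C\sqrt N\,2^{-n}\quad\text{for }z\in\mathcal Z.$$

Each $v_k$ is orthogonal to $\mathcal G$, and $\|v\|\le10\sqrt p$ with probability at least $0.99$. On this event,
$$\|f_i\|\le Cp^3\sqrt\rho\,2^{-n}\sqrt{N_T/\mathcal E}\le\vartheta.$$
Moreover, $f_i=0$ when beam $i$ has no paths. Summing Lemma 5 over the receive beams gives $\|\hat h-h\|^2\le C\vartheta^2D$ with probability at least $0.97$. ∎

Both receivers use a number of arithmetic operations that is polynomial in $p$ and in the logarithm of the received signal level. Neither attempts to estimate the data. In the range of Theorem 1, joint estimation of channel and data can therefore reduce the worst-case overhead by at most a polylogarithmic factor.
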